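# Hopfield Neuromata with Unit Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield neuromaton is a threshold network with symmetric weights which reads one input bit per step. Šíma and Wiedermann characterized the languages of these acceptors, the Hopfield languages, with no bound on the weights. Here the recognizable languages are determined for every such bound. It is shown that weights of absolute value at most 2 suffice for all Hopfield languages, with $O(m^2)$ neurons for an $m$-state automaton. Weights $\pm1$ are strictly weaker: they allow the substring 111 to be detected, but not the substring 1111, whatever the size of the network. Two conditions on the minimal automaton, the track condition and the output condition, are proved to be together necessary and sufficient for recognition with weights $\pm1$, and an acceptor of polynomial size is constructed whenever they hold. The resulting class is closed under Boolean operations, but not under concatenation, iteration or reversal. Finally, the emptiness and equivalence problems are shown to remain PSPACE-complete for weights $\pm1$.

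## 1 Introduction

Finite recurrent threshold networks which read their input bit by bit, called neuromata, recognize exactly the regular languages. For general neuromata a bound on the weights can affect the number of neurons [1, 8], but not the class of languages. Indeed, the classical construction with one neuron for each pair of a state and a letter [10] can be carried out with weights $\pm1$.

Symmetric networks [7] are more restricted, since without input they reach a cycle of length at most two [4, 5]. Šíma and Wiedermann [14, 17] proved that symmetric neuromata recognize a proper subclass of the regular languages and described it by their Hopfield condition. Their construction keeps a signal from travelling backwards by making the weights decrease along its path, and so the weights grow with the language. This suggests a question which, to our knowledge, has not been considered. Which languages remain recognizable when the weights are bounded, and in particular when the acceptor is just a graph with signed edges?

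The closest earlier results concern other models (see [15] for a survey). Orponen [12] proved that sequences of symmetric networks of polynomial size, which receive the whole input at once, compute PSPACE/poly with arbitrary weights and P/poly with polynomial weights. Symmetric analog networks driven by an external clock were studied in [16], and symmetric networks driven by an update schedule in [13]. Moore [11] considered the complexity of Ising dynamics in which each tie may be resolved separately. The behavior of asymmetric acceptors with positive weights was studied in [2].

We answer the question completely. In section 2 we recall the model and observe that only the weights of the input edges matter. In section 3 we show that weight 2 suffices for every Hopfield language. In section 4 we prove that an input of weight 1 can never raise the energy of the network. It can only break ties, and this imposes two new conditions on the language.

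The main work is the converse. A network with unit weights must carry out all its recurrent activity at constant energy, where decreasing weights are of no use. In section 5 we show that a certain order structure on an automaton yields a symmetric network which simulates it by tie-breaking alone. In section 6 we construct this structure. In section 7 we attach the output neuron and obtain the characterization, along with the closure properties.

Finally, in section 8 we strengthen the PSPACE-completeness of emptiness from [17] to unit weights. The reduction in [17] relies on an exponentially long computation without input, which is impossible for symmetric networks with bounded weights [4].

## 2 Hopfield Neuromata

We use the model of [17] with output delay 1, and we do not count the input neuron. The symbol $[P]$ is 1 if the statement $P$ holds and 0 otherwise. For a bit $b$ we write $\bar b=1-b$.

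**Definition 1** A *Hopfield neuromaton* consists of a finite set of neurons, a symmetric integer matrix $W=(w_{ij})$ of *internal weights*, integer *input weights* $u_i$, integer thresholds $h_i$, a binary initial state $s_0$, and a neuron $out$ with $u_{out}=0$. On an input $x_1x_2\cdots$ its states are
$$s_{t+1}(i)=[\,(Ws_t)_i+u_ix_{t+1}\ge h_i\,].$$
It accepts $x_1\cdots x_t$ iff $s_{t+1}(out)=1$. Its *weight* is the maximum of all $|w_{ij}|$ and $|u_i|$. The languages of Hopfield neuromata are called *Hopfield languages*. Those of Hopfield neuromata of weight at most 1 are called *unit Hopfield languages*.

An automaton always means a complete deterministic finite automaton over $\{0,1\}$. We write $qy$ for the state reached from $q$ by the string $y$. For $X\subseteq\{0,1\}^2$ we write $p\sim_X q$ if $py=q$ and $qy'=p$ for some $y,y'\in X^*$.

**Definition 2** An automaton satisfies

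1. the *Hopfield condition* if $\sim_X$ is equality for every one-element set $X$;
2. the *track condition* if $\sim_X$ is equality for $X=\{00,10\}$ and for $X=\{01,11\}$;
3. the *output condition* if, for $X=\{0,1\}^2$, any two states $p\sim_X q$ are both accepting or both rejecting.

A regular language satisfies one of these conditions if its minimal automaton does.

The odd and the even positions of a string form its two *tracks*. The track condition says that, while one track is constant, the automaton observed at every second step is partially ordered in the sense of [3]. All three conditions can be tested by computing strongly connected components.

The first condition is a restatement of Definition 11 in [17], which requires that for all strings $v_1,v_2$ and all $x\in\{0,1\}^2$ the membership of $v_1x^kv_2$ be eventually independent of $k$.

**Theorem 1 (Šíma, Wiedermann [17])** *A language is a Hopfield language iff it is regular and satisfies the Hopfield condition.*

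Large internal weights can be removed by the familiar device of duplicating neurons. This device does not apply to the input, of which there is only one copy.

**Lemma 1** *A Hopfield neuromaton with $n$ neurons and internal weights bounded in absolute value by an integer $M\ge1$ is equivalent to one with $2Mn$ neurons, internal weights in $\{-1,0,1\}$, and the same set of input weights.*

**Proof:** Replace the neuron $i$ by copies $(i,k)$, $k\in\mathbb Z_{2M}$, which inherit its input weight, threshold and initial state. Join $(i,k)$ and $(j,l)$ by an edge of weight $\operatorname{sgn}w_{ij}$ iff $k+l\in\{1,3,\dots,2|w_{ij}|-1\}$. This rule is symmetric, and each copy of $i$ is joined to exactly $|w_{ij}|$ copies of $j$. By induction, every copy always has the state of its original. Any copy of $out$ serves as the output. □

## 3 Weight Two Is Sufficient

In this section we show that all weight bounds from 2 on give the same class of languages. We use two ideas from [17], namely decreasing weights and a delayed copy of the input. Applied to a deterministic automaton, they leave only one state neuron active at a time, so that a weak input can control the network.

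**Theorem 2** *Every Hopfield language whose minimal automaton has $m$ states is recognized by a Hopfield neuromaton with $O(m^2)$ neurons, internal weights in $\{-1,0,1\}$ and input weights in $\{-2,0,2\}$.*

**Proof:** Let $Q$, $q_0$ and $F$ be the state set, the initial state and the accepting set. We remember the last two letters by putting $Z=Q\times\{0,1\}^2$ and $(q,a,b)c=(qc,b,c)$. Let $\pi(q,a,b)=(qa,b,a)$. Since $\pi^2(q,a,b)=(qab,a,b)$, the Hopfield condition implies that all cycles of $\pi$ have length at most two. Let $\ell(z)-1$ be the number of applications of $\pi$ needed to bring $z$ onto a cycle. Then $1\le\ell(z)\le2m$.

The neurons are the elements of $Z$, the neuron $out$, and $4m$ *relays* of type $a$ for each bit $a$. Put $w_{pz}=w_{zp}=2\ell(z)$ whenever $z\in\{p0,p1\}$, and let the other weights within $Z$ be zero. This is consistent: if also $p\in\{z0,z1\}$, then $\pi(p)=z$ and $\pi(z)=p$, so $\ell(p)=\ell(z)=1$. Join $(q,a,b)$ with weight 1 to all relays of type $a$, and also to $out$ if $q\in F$.

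Let $x$ be the input bit and $R_a$ the number of active relays of type $a$. We choose the thresholds and input weights as follows.

- The neuron $z=(q,a,b)$ fires iff
$$\sum_{p\in Z}w_{zp}s(p)-2\ell(z)-2[x\ne b]+(R_a-4m)+[q\in F]\,s(out)\ge0. \tag{1}$$
- A relay of type $a$ fires iff it has at least $2[x\neq a]$ active neighbors.
- The neuron $out$ fires iff it has an active neighbor.

Initially only $(q_0,0,0)$ and the relays of type 0 are active.

Suppose that $p=(q',a',b')$ is the only active neuron of $Z$, and that exactly the relays of type $b'$ are active. In the next step exactly the relays of type $x$ fire, and $out$ fires iff $q'\in F$. We check that $z=(q,a,b)$ fires iff $z=px$.

If $a\ne b'$, the left side of (1) is at most $4m-2-4m+1<0$. Let $a=b'$. If $z\in\{p0,p1\}$, then (1) holds iff $x=b$. Otherwise, either $w_{zp}=0$ or $p=\pi(z)$. In the latter case $z$ is not on a cycle of $\pi$, because $z\ne\pi(p)$, and hence $\ell(p)=\ell(z)-1$. In both cases $w_{zp}\le2\ell(z)-2$, and (1) fails.

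Thus the network recognizes the language. It has $12m+1$ neurons and internal weights at most $4m$, and we apply Lemma 1. □

## 4 Unit Weights Are Weaker

We now derive the restrictions caused by an input of weight 1. The tool is the energy function for parallel updates from [4]. In [17] it is applied to inputs of period two. With a suitable shift of the thresholds, it turns out to be nonincreasing on every input.

**Theorem 3** *If all input weights of a Hopfield neuromaton belong to $\{-1,0,1\}$, then its language satisfies the track condition and the output condition.*

**Proof:** Put $\theta_i=h_i-(u_i+1)/2$ and $f_t=Ws_t-\theta$. The number
$$f_t(i)+u_i\left(x_{t+1}-\tfrac12\right)=(Ws_t)_i+u_ix_{t+1}-h_i+\tfrac12$$
is at least $\frac12$ when $s_{t+1}(i)=1$, and at most $-\frac12$ otherwise. Since $|u_i|\le1$, we have $f_t(i)\ge0$ in the first case and $f_t(i)\le0$ in the second. Call $i$ *tied* if $f_t(i)=0$. A tied neuron has $u_i\ne0$ and takes the value $[u_i(2x_{t+1}-1)>0]$.

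Define $H_t=\theta^T(s_t+s_{t+1})-s_t^TWs_{t+1}$. The symmetry of $W$ gives
$$H_t-H_{t-1}=-f_t^T(s_{t+1}-s_{t-1})=-\sum_i|f_t(i)|\,|s_{t+1}(i)-s_{t-1}(i)|\le0 .$$

Suppose that $py=q$ and $qy'=p$ in the minimal automaton, where $y,y'$ are nonempty strings of even length. Let $v$ lead to $p$, and present the input $vyy'yy'\cdots$. The computation is eventually periodic, so $H_t$ is eventually constant. From then on, only a tied neuron can have $s_{t+1}(i)\ne s_{t-1}(i)$.

The neuron $out$ is never tied. Hence, for large $k$, the strings $v(yy')^k$ and $v(yy')^ky$ are both accepted or both rejected. This is the output condition.

Suppose further that $y,y'\in\{0b,1b\}^*$, and consider large times $t\equiv|v|\pmod 2$. At these times $x_t=b$, so along them a neuron $i$ can change only to the fixed value $[u_i(2b-1)>0]$. The network state at these times is therefore eventually constant. For large $k$ the strings $v(yy')^k$ and $v(yy')^ky$ thus have the same accepted continuations, and $p=q$ by minimality. □

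For example, the strings containing $1^k$ form a Hopfield language. Its minimal automaton has the states $0,\dots,k$, where $k$ is an accepting sink and the other states count the trailing ones. For $k=4$ the block 11 leads from state 1 to state 3, and the block 01 leads back. Hence no Hopfield neuromaton of weight 1 detects the substring 1111.

For $k=3$ both conditions hold. The blocks 00 and 10 lead into $\{0,3\}$ and fix these two states, while 01 and 11 never move a state backwards in the list $0,2,1,3$.

## 5 Balanced Automata

We turn to the converse of Theorem 3. Suppose that all ties in a network are resolved to the input bit. Then the states which minimize the energy against a state $p$ form an interval from $p0$ to $p1$ in the coordinatewise order, and the energy grows as we move away from this interval. In this section we show that these properties, stated abstractly, suffice to recover a network.

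**Definition 3** An automaton with the state set $Z$ is *balanced* if it is equipped with a partial order $\le$ on $Z$ and a symmetric function $D:Z\times Z\to\mathbb Q_{\ge0}$ such that for all $p,q,q'\in Z$:

- **(B1)** $p0\le p1$, and $D(p,q)=0$ iff $p0\le q\le p1$;
- **(B2)** if $D(p,q)>0$, and either $p0\le q<q'$ or $q'<q\le p1$, then $D(p,q)<D(p,q')$.

An *up-set* is a set $U\subseteq Z$ such that $q\in U$ and $q\le q'$ imply $q'\in U$. It is *proper* if $U\neq Z$. The neurons will be proper up-sets, and a state $p$ will be encoded by the vector $s^p$ with $s^p(U)=[p\in U]$.

**Lemma 2** *Given a balanced automaton with $n$ states and a family $\mathcal U_0$ of proper up-sets, one can construct in polynomial time a family $\mathcal U\supseteq\mathcal U_0$ of proper up-sets, a symmetric integer matrix $W$ and an integer vector $\theta$ such that, for all $p\in Z$ and $U\in\mathcal U$,*
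$$(Ws^p-\theta)_U\ \begin{cases}>0&\text{if }p0\in U,\\ <0&\text{if }p1\notin U,\\ =0&\text{otherwise.}\end{cases}\tag{2}$$
*The absolute values of the entries of $W$ and $\theta$ are polynomial in $n+|\mathcal U_0|$.*

**Proof:** The idea is to write each row of a symmetric energy matrix as a sum of penalties, one for each neuron which is not to be tied. The weights are then found by linear algebra.

Number the unordered pairs with $D>0$ in nondecreasing order of $D$, and replace $D$ by these numbers. This preserves (B1) and (B2). The positive values of $D$ on distinct unordered pairs are now distinct integers not exceeding $M=n^2$. Let $B=(n+1)M$. Put $E(p,q)=2(D(p,q)+B)$ if $D(p,q)>0$, and $E(p,q)=0$ otherwise. Choose an order-preserving bijection $\nu:Z\to\{1,\dots,n\}$ and define
$$\big(g_p^+(q),\,g_p^-(q)\big)=\begin{cases}(E(p,q),\ 0)&\text{if }q\ge p0,\\ (0,\ E(p,q))&\text{if }q\le p1,\\ \big(\tfrac12E(p,q)+M\nu(q),\ \tfrac12E(p,q)-M\nu(q)\big)&\text{otherwise.}\end{cases}$$
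The first two lines agree where they overlap, by (B1), and $g_p^++g_p^-=E(p,\cdot)$.

The values in the third line are integers in $[1,2B]$, and their order is decided by the term $\pm M\nu$. The nonzero values of $E$ exceed $2B$. Together with (B2), this shows that $g_p^+$ vanishes on $\{q\mid q\le p1\}$ and is positive, injective and strictly increasing on the complement of this set. Similarly, $g_p^-$ vanishes on $\{q\mid q\ge p0\}$ and is positive, injective and strictly decreasing on its complement.

Let $\mathcal U$ consist of $\mathcal U_0$ and the following proper up-sets:

- the sets $\{g_p^+\ge v\}$, where $v$ is a positive value of $g_p^+$ (these omit $p1$);
- the sets $\{g_p^-<v\}$, where $v$ is a positive value of $g_p^-$ (these contain $p0$);
- the sets $\{q\mid q\ge p\}$ and $\{q\mid q>p\}$, unless equal to $Z$.

Put $K=|\mathcal U|$ and consider the function $Kg_p^+-\sum_{U\in\mathcal U,\,p1\notin U}1_U$. It vanishes wherever $g_p^+$ does. It is also a nondecreasing function of the value of $g_p^+$, since $g_p^+$ is integral and injective off its zero set, while the sum lies between 0 and $K$. It is therefore a nonnegative integer combination of the indicators of the sets $\{g_p^+\ge v\}$. The same argument applies to $g_p^-$. We obtain polynomially bounded integers $c_{pU}\ge1$ such that
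$$Kg_p^+=\sum_{U\in\mathcal U,\ p1\notin U}c_{pU}1_U,\qquad Kg_p^-=\sum_{U\in\mathcal U,\ p0\in U}c_{pU}(1-1_U).\tag{3}$$
No set occurs in both sums, because $p0\le p1$.

We define matrices $S$ and $G$ with rows indexed by $\mathcal U\cup\{Z\}$ and columns by $Z$. Let $S_{Up}=[p\in U]$. For $U\in\mathcal U$ let $G_{Up}$ be $c_{pU}$, $-c_{pU}$ or 0 in the three respective cases of (2), and let $G_{Zp}=-\sum_{U\in\mathcal U,\,p0\in U}c_{pU}$. By (3), $G^TS=-KE$, which is symmetric.

The indicator of $\{p\}$ is the difference of the indicators of $\{q\mid q\ge p\}$ and $\{q\mid q>p\}$. Hence $RS=I$ for a matrix $R$ with entries in $\{-1,0,1\}$. The integer matrix
$$\widehat W=GR+R^TG^T-R^T(G^TS)R$$
is symmetric, has polynomially bounded entries, and satisfies $\widehat WS=G$. Let $W$ be its restriction to $\mathcal U$, and put $\theta_U=-\widehat W_{UZ}$. Then $(Ws^p-\theta)_U=G_{Up}$, which proves (2). □

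By (2), the network in which $U$ fires iff $(Ws-\theta)_U+x\ge1$ moves from $s^p$ to $s^{px}$. All its input weights equal 1.

## 6 Balanced Covers

An automaton *covers* an automaton $A$ if there is a map from its states to those of $A$ which preserves the initial state and commutes with the transitions. In this section we prove that every automaton satisfying the track condition has a balanced cover of polynomial size.

The cover keeps a clock and the lengths of the current runs on both tracks. To keep these lengths bounded, it sometimes undoes its last step instead of making a new one. Throughout the section, $A$ has $m$ states and satisfies the track condition, and $T=8(m+1)$.

**Definition 4** A *record* is a tuple $\mu=(t;a,i;b,j)$, where $t\in\mathbb Z_T$ is the *time*, $a$ and $b$ are bits, and $i,j$ are positive integers. The bit $b$ is the *last letter*. For a bit $c$ put $\mu c=(t+1;b,j;c,i')$, where $i'=i+1$ if $c=a$, and $i'=1$ otherwise.

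Thus a record describes a string ending in $ab$ whose tracks end in runs of $i$ letters $a$ and $j$ letters $b$.

**Lemma 3** *One can construct in polynomial time a directed graph $\Gamma$, whose vertices carry records with $i,j\le m+1$, and a cover of $A$, whose state set $Z$ consists of the vertices that have a predecessor, such that the following holds.*

- **(G1)** *If $y\to z$, then $\mu(z)=\mu(y)c$ for a bit $c$, called the letter of the arc. A vertex has at most one outgoing arc with each letter, and a vertex outside $Z$ has exactly one outgoing arc. All predecessors of a vertex carry the same record.*
- **(G2)** *If $p\in Z$ has an outgoing arc with the letter $c$, it leads to the state $pc$. Otherwise $pc$ is the only predecessor of $p$, and its last letter is $c$.*
- **(G3)** *Suppose that the arcs $e\to z$ and $e'\to z$ have the letter $\bar b$, and that the arcs $e\to y$ and $e'\to y'$ have the letter $b$. If $y$ and $y'$ are equal or have a common successor, then $e=e'$.*

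**Proof:** We proceed in three steps.

*Step 1.* Consider nodes $(q^-,\mu^-;q,\mu)$, which consist of a previous and a current state of $A$, each with a record. Let $\mu=(t;a,i;b,j)$. The node is *returning* if $i\ge2$ and $qa=q^-$. For each bit $c$ it has an arc to $(q,\mu;qc,\mu c)$, except that the arc for $c=a$ is omitted at a returning node. The initial node has $q^-=q=q_0$, $\mu^-=(-1;1,1;0,1)$ and $\mu=\mu^-0$. It is not returning. We keep the nodes reachable from it, and each node carries its current record.

Follow a directed path from the initial node, and suppose that one track has the letter $b$ at the positions $s,s+2,\dots,s+2k$, where $s\ge-1$. Let $r_1,\dots,r_k$ be the states of $A$ at the times $s+2,\dots,s+2k$. Consecutive ones differ, since otherwise the node between them would be returning and the arc would be missing. By the track condition they are all distinct, so $k\le m$. Hence $i,j\le m+1$ in every record, and there are polynomially many nodes.

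*Step 2.* The only arc leaving a returning node starts a new run. The node two arcs later therefore has $i=1$ and is not returning. Take as new vertices the directed paths $y_0\to\cdots\to y_k$ in which $y_0$ is not returning and all other nodes are returning. Here $k\le2$. Such a path inherits the data of $y_k$. An arc $y_k\to y$ leads to the extended path if $y$ is returning, and to the one-node path $y$ otherwise. Every returning vertex now has exactly one predecessor. Add one more vertex, which carries the record $\mu^-$ of the initial node and has a single arc to that node.

*Step 3.* We apply a voltage construction [6]. Number the $n$ vertices by distinct elements $\iota(y)\in\mathbb Z_n$, and replace $y$ by the copies $(y,g_0,g_1)$ with *checksums* $g_0,g_1\in\mathbb Z_n$. An arc with the letter $c$, leaving a vertex $y$ with the time $t$, adds $c\,\iota(y)$ to $g_{t\bmod2}$ and preserves the other checksum. This gives $\Gamma$. The in-degrees and out-degrees are unchanged.

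Property (G1) holds by construction. We take (G2) as the definition of the transitions and start in any copy of the initial node. The predecessor of a returning vertex has the last letter $a$ and the current state $q^-=qa$. Hence the current state of $A$ defines a covering map.

In (G3), the vertices $e,e'$ have the same time $t$. Let $g,g'$ be their checksums with the index $t\bmod2$. The arcs leaving $y$ and $y'$ do not alter this checksum, so $g+c\,\iota(e)=g'+c\,\iota(e')$ for both $c=0$ and $c=1$. Thus $g=g'$ and $\iota(e)=\iota(e')$. The other checksums of $e$ and $e'$ both equal that of $z$. Hence $e=e'$. □

**Lemma 4** *The cover from Lemma 3 is balanced, with an order and a function $D$ computable in polynomial time. The order is generated by relations of the forms $rc0<r$, $r<rc1$ and $r0<r1$, where $r\in Z$ and $c\in\{0,1\}$.*

**Proof:** A chain of the order will first go back in time and then forward along another branch. The function $D$ will estimate the length of such a journey from the records at its two ends.

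*The order.* For every path $r\to y\to z$ in $\Gamma$, put $z\prec r$ if the last letter of $z$ is 0, and $r\prec z$ if it is 1. The integer $(2b-1)j$, read from the record, strictly increases along $\prec$. Hence $\prec$ generates a partial order on $\Gamma$ whose chains have at most $2m+2$ vertices. By (G1) and (G2), its restriction to $Z$ has generators of the stated forms.

Call two vertices *adjacent* if an arc joins them in either direction. By (G2), every predecessor $r$ of $p\in Z$ satisfies $p0\le r\le p1$. Thus $p0\le p1$, and all vertices adjacent to $p$ lie in this interval.

*The function $D$.* Represent the time of a vertex by an integer $t$. Its two *runs* are the set of positions $t,t-2,\dots,t-2(j-1)$ with the letter $b$, and the set of positions $t-1,t-3,\dots,t-1-2(i-1)$ with the letter $a$. We say that the vertex *knows* the letters in its runs, and also the letter $\bar b$ at $t-2j$ and the letter $\bar a$ at $t-1-2i$. Definition 4 gives the following fact for one arc, and hence for any path.

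**(K)** *If a directed path leads from $r$ to $z$, then any letter that $z$ knows at a position not later than the time of $r$ is also known to $r$, with the same value.*

Suppose that the times of $p$ and $q$ have opposite parity. Represent them by integers with $|t_p-t_q|<T/2$, which is unique up to a common shift, and put $t_*=\min(t_p,t_q)$. If the runs of $p$ and $q$ on one track intersect and have different letters, their first common position is called a *clash*. There are at most two clashes. Define $\tau$ to be

- the mean of the clashes, if there are two and they are consecutive integers;
- the least clash, in any other case with a clash;
- $t_*+2$, if there is no clash and $p,q$ know the same letter at $t_*$;
- $t_*$, in the remaining case.

Put $d(p,q)=t_p+t_q-2\tau+4$. This is a positive integer which depends symmetrically on the two records. By (K), it equals 1 for adjacent vertices.

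Call $p,q$ *linked* if there are arcs $p\to z\leftarrow e\to q$, or such arcs with $p$ and $q$ exchanged. Put $D(p,q)=0$ if $p,q$ are adjacent, and otherwise
$$D(p,q)=d(p,q)+\tfrac12[\,p,q\text{ are linked}\,].$$
For times of equal parity put $D(p,q)=1$.

*Claim.* Let $p\in Z$. Along any chain $p0=z_0\prec z_1\prec\cdots$ in $\Gamma$, the values $D(p,z_k)$ are zero on an initial segment and strictly increase from the end of that segment on.

Give $p$ the time 0. Then $z_0$ has the time $\pm1$, and each step of the chain changes the time by $\pm2$. All these times have absolute value at most $4m+3<T/2$, so they may be used to compute $d$. A step backward in time starts at a vertex with the last letter 0, while a step forward ends at a vertex with the last letter 1. Hence all backward steps come first. Let them end at the vertex $r$, with the time $\rho$. If there are none, then $r=z_0$.

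If $\rho=1$, put $p'=p$. If $\rho\le-1$, the backward steps give a directed path from $r$ to $z_0$, which we extend to $p$ when $z_0$ has the time $-1$. All its letters at odd positions after $\rho$ are 0. Let $p'$ be its vertex at the time 0. Either $p'=p$, or $p$ and $p'$ are both predecessors of $z_0$. In every case $p$ and $p'$ have the same record, so $d(p,\cdot)=d(p',\cdot)$. We compute this value for a chain vertex $z$ with the time $t$.

1. *The vertex $z$ precedes or equals $r$ in the chain, and $t\le-1$.* Then $p'$ is reachable from $z$, so there is no clash by (K). The odd run of $p'$ contains $t$ or $t+2$. Hence $p'$ knows the letter at $t$, and it agrees with $z$ by (K). Thus $d=-t$.

2. *The vertex $z$ follows $r$, and $\rho\le-3$.* Both $p'$ and $z$ are reachable from $r$, so by (K) all clashes are later than $\rho$. Their odd runs contain $\rho+2$, with the letters 0 and 1 respectively, so the odd clash is $\rho+2$. Therefore $d=t-2\rho+\varepsilon$, where $\varepsilon=1$ if $\rho+1$ is a clash, $\varepsilon=-1$ if $\rho+3$ is a clash, and $\varepsilon=0$ otherwise.

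   The first of these values is at least $1-\rho>d(p,r)$. If two consecutive vertices after $r$ both clash with $p'$ on the even track, then their even runs have the same letter. The second run then extends the first, and the clash is the same. Hence $\varepsilon$ never drops from 1 to $-1$ in one step, and $d$ strictly increases.

3. *We have $\rho\ge-1$ and $t\ge1$.* By (K), applied to $r$ if $\rho=-1$ and to $p'$ if $\rho=1$, the only possible clash is 0. Thus $d=t$ if $z$ knows the same letter at 0 as $p'$, and $d=t+4$ otherwise. By (K), once the second alternative occurs it persists. Hence $d$ strictly increases among these vertices.

It follows that $d=1$ on an initial segment of the chain, and that $d$ strictly increases from the end of this segment on. The later vertices are not adjacent to $p$. Since $d$ is integral, their values of $D$ are at least 2 and strictly increase.

Apart from $z_0$, the initial segment can contain only a predecessor $y$ of $p'$ and then, if $y=r$, a vertex $z$ at the time 1 which agrees with $p'$ at 0. Since $r$ has at most one outgoing arc with each letter, such a vertex $z$ is the successor $p'1$ of $p'$. If $p'=p$, then $D=0$ on the whole segment.

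Suppose that $p'\ne p$, so that $p\to z_0\leftarrow p'$. Let $b$ be the common last letter of $p$ and $p'$. The vertex $z$, if present, is linked to $p$. It is not adjacent to $p$, since an arc $p\to z$ would give $p=p'$ by (G3). Hence $D(p,z)=\frac32$.

The vertex $y$ is not adjacent to $p$, because its arc with the letter $b$ leads to $p'$. If $y$ were linked to $p$, then in view of the times we would have $y\to v\leftarrow e\to p$ for some $v,e$. Here $v\ne p$, so both arcs into $v$ have the letter $\bar b$. Since $p$ and $p'$ have the common successor $z_0$, (G3) gives $e=y$, which makes $y$ adjacent to $p$. This contradiction shows that $D(p,y)=1$. The values on the segment are thus $0$, $1$ and possibly $\frac32$, and the claim is proved.

The proof of the claim uses only (G1)–(G3) and the bound on the records, which are invariant under exchanging the two letters. Hence the claim also holds for descending chains from $p1$. The two statements give (B2).

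Finally, if $p0\le q\le p1$, apply the claim to a chain from $p0$ through $q$ to $p1$. Since $D(p,p1)=0$, we get $D(p,q)=0$. Conversely, if $D(p,q)=0$, then $q$ is adjacent to $p$ and lies in the interval. This proves (B1). □

## 7 The Two Conditions Are Sufficient

It remains to attach the output neuron. By symmetry it acts back on the neurons which it observes, and this could disturb their ties. We will let it observe only neurons which are tied at moments when its own state is known in advance.

**Theorem 4** *Given an automaton which satisfies the track condition and the output condition, one can construct in polynomial time an equivalent Hopfield neuromaton of weight 1. In particular, its size is polynomial in the number of states.*

**Proof:** Let the automaton $A$ have $m$ states. Put $\chi_t=[A\text{ accepts }x_1\cdots x_t]$ and $\chi_{-1}=0$. A time $t\ge1$ with $\chi_t\ne\chi_{t-2}$ is a *change* of the type $(t\bmod2,\ \chi_{t-2},\ x_t)$. Let $X=\{0,1\}^2$. By the output condition, at a change $t\ge2$ the automaton has left the $\sim_X$-class which it occupied at the time $t-2$. It cannot re-enter this class at a time of the same parity. Hence there are at most $m$ changes of each parity.

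Let $A'$ be the automaton whose state after $t$ letters consists of the state of $A$, the parity of $t$, the bit $\chi_{t-1}$, and the numbers of changes of each of the eight types. We keep only its reachable states, of which there are polynomially many.

The automaton $A'$ satisfies the track condition. Indeed, two states which are mutually reachable by strings from $\{0b,1b\}^*$ contain the same state of $A$ and the same parity. Their counters agree, since counters never decrease. No change occurs between them, and so the stored bits agree as well.

Apply Lemmas 3 and 4 to $A'$. Each state $p\in Z$ of the cover inherits a parity, counters, the acceptance bit $\chi(p)$, and the previous acceptance bit $o(p)$. Let $C_0$ be the set of states of even parity. For $1\le k\le m$, let $C_{iobk}$ be the set of states of parity $i$ in which the counter of the type $(i,o,b)$ is at least $k$. Adding up the changes gives
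$$\chi(p)=\chi_0[p\in C_0]+\sum_{i,o,b,k}(1-2o)[p\in C_{iobk}].\tag{4}$$

Between two states $r$ and $rcc'$ of parity $i$, the counter $(i,o,b)$ can grow only if $c'=b$. Also, its value at $rb$ is at least its value at $r\bar b$, for every state $r$. By the description of the order in Lemma 4, the set $C_0$, the sets $C_{io1k}$ and the complements of the sets $C_{io0k}$ are therefore up-sets. Let $\mathcal U_0$ consist of the proper ones among them. Then (4) takes the form
$$\chi(p)=v_0+\sum_{U\in\mathcal U_0}v_U[p\in U]$$
with polynomially bounded integer coefficients.

The set $C_0$ never separates $p0$ from $p1$. The set $C_{iobk}$ separates them only if the letter $b$ causes a change of the type $(i,o,b)$, which requires $o(p)=o$. Thus every $U\in\mathcal U_0$ has a bit $o_U$ such that
$$p0\notin U\ \text{ and }\ p1\in U\quad\Longrightarrow\quad o(p)=o_U.\tag{5}$$

Take $\mathcal U,W,\theta$ from Lemma 2. Put $v_U=o_U=0$ for $U\notin\mathcal U_0$, and let $\Lambda=1+\max_U|v_U|$. The neurons are the members of $\mathcal U$ and $out$, where
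$$U\text{ fires iff }\ \Lambda(Ws-\theta)_U+v_U\big(s(out)-o_U\big)+x\ge1,$$
$$out\text{ fires iff }\ v_0+\sum_Uv_Us(U)\ge1.$$
These weights are symmetric, and the input weights are 0 and 1. The network starts in the code of the initial state of the cover, with $s(out)=0$.

Suppose that the neurons of $\mathcal U$ are in the state $s^p$ and that $s(out)=o(p)$. If $p0\in U$, then $U$ fires by (2) and the choice of $\Lambda$. If $p1\notin U$, it does not fire, for the same reason. In the remaining case the first two terms vanish by (2) and (5), so $U$ takes the value $x$. Hence the next state is $s^{px}$, and $out$ takes the value $\chi(p)=o(px)$. By induction the network recognizes the language of $A$, and Lemma 1 completes the construction. □

Theorems 1–4 answer our question for every bound on the weights.

**Corollary 1** *A language is a unit Hopfield language iff it is regular and satisfies the track condition and the output condition. For every $k\ge2$, the Hopfield neuromata of weight at most $k$ recognize all Hopfield languages, which form a strictly larger class.*

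The two conditions have separate causes. Call the output neuron *passive* if it is exempt from symmetry and has no outgoing edges.

**Corollary 2** *Hopfield neuromata of weight 1 with a passive output recognize exactly the regular languages satisfying the track condition.*

**Proof:** The proof of the track condition in Theorem 3 applies to the network without $out$, whose state determines the accepted continuations. Conversely, apply Lemmas 3, 4 and 2 to the minimal automaton. Since $RS=I$ in the proof of Lemma 2, the acceptance bit is an integer affine function of $s^p$. After Lemma 1 is applied with a sufficiently large $M$, a passive neuron computes this bit with weights $\pm1$. □

We close this section with the closure properties of the new class. Note that general Hopfield languages are closed under concatenation [17].

**Theorem 5** *Unit Hopfield languages are preserved by all Boolean operations. They are not preserved by concatenation, reversal or iteration.*

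**Proof:** The product of two automata satisfying both conditions satisfies them again, for any Boolean combination of the accepting sets. The languages $\{0,1\}^*$, $\{1\}$, $1\{0,1\}^*$ and $\{1010\}$ are unit Hopfield languages, since the only cycles of their minimal automata are loops. However, $\{0,1\}^*1$ violates the output condition, and $(1010)^*$ violates even the Hopfield condition [17]. □

## 8 Emptiness Problem

Although a network of weight 1 cannot detect 1111, it can follow any automaton when the input is encoded so that both tracks keep changing. Since the construction in Theorem 4 takes polynomial time, this yields a hardness result.

**Theorem 6** *The emptiness problem and the equivalence problem for Hopfield neuromata of weight 1 are PSPACE-complete.*

**Proof:** Both problems are in PSPACE even for arbitrary weights [17], and emptiness is a special case of equivalence. Kozen [9] proved that it is PSPACE-complete to decide whether given automata $A_1,\dots,A_k$ accept a common string. We reduce this problem to nonemptiness.

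Define a homomorphism by $\varphi(0)=0011$ and $\varphi(1)=1100$, and put
$$L_j=\varphi(L(A_j))\,01\,\{0,1\}^*.$$
Since $\{0011,1100,01\}$ is a prefix code, the languages $L_j$ have a common string iff the languages $L(A_j)$ do.

An automaton for $L_j$ stores a state of $A_j$ together with a proper prefix of 0011 or 1100, and has in addition an accepting and a rejecting sink. Its only accepting state is a sink, so the output condition holds. A nonempty closed walk avoiding the sinks, when repeated, reads a whole block 0011 or 1100, in which neither track is constant. Hence the track condition holds as well.

Construct the networks from the proof of Theorem 4 for these automata, without applying Lemma 1 yet. All changes go from 0 to 1, so the sets $C_{i1bk}$ are empty and we may take every $o_U=0$. Replace the $k$ output neurons by a single one, which inherits their edges and fires iff the sum of their affine functions is at least $k$.

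Every network still simulates its cover. Indeed, a neuron in one of the first two cases of (2) is not affected by the output. If a neuron of the $j$th network is in the third case, then by (5) the previous acceptance bit of that network is 0. The common output is then 0, as required. The combined network thus recognizes $\bigcap_jL_j$, and Lemma 1 reduces its weight to 1 in polynomial time. □

## 9 Conclusions

The hierarchy of Hopfield languages by weight has exactly two levels, and the input edges alone decide between them. An input of weight 2 can supply energy to the network, and then the Hopfield condition is the only restriction. An input of weight 1 can only choose among moves of equal energy. Such choices still drive every automaton which satisfies the track condition, in real time and with polynomially many neurons. The output neuron has no input edge, so each of its changes consumes energy, which explains the output condition.

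We have not tried to optimize the size. The polynomial in Theorem 4 has a large degree, and we do not know the optimal degree there or in Theorem 2. We also leave open whether every unit Hopfield language has an acceptor of weight 1 whose size is polynomial in the length of its shortest regular expression.
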